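\documentclass[11pt]{amsart}

\usepackage{amsmath,amsthm,amssymb,mathtools,booktabs,geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\def\cF{\mathcal{F}}
\def\cR{\mathcal{R}}
\def\cS{\mathcal{S}}
\def\bF{\mathbb{F}}
\def\P{\mathsf P}
\def\Q{\mathsf Q}
\def\E{\mathsf E}
\def\tE{\widetilde{\mathsf E}}
\def\R{\mathbb{R}}
\def\ud{\,\mathrm{d}}
\def\e{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator*{\esssup}{ess\,sup}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\title[Optimal Annuitization in Equilibrium]{Optimal Annuitization in Equilibrium:\\ Privately Observed Stochastic Mortality}
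\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Models of optimal annuitization take the insurer's objective mortality as given, although it ought to be the mortality of those who choose to buy. This paper determines annuity prices and purchase times together. Wealth follows a geometric Brownian motion, each individual privately observes a one-dimensional diffusion with bounded drift that drives a bounded mortality force, and competitive insurers break even at every date. We assume a single-crossing condition, suited to weak or absent bequest motives, and that some health state prefers the fund to a fair annuity. An equilibrium exists when initial health is deterministic or has an atomless law. In every equilibrium, however irregular or history-dependent its prices, all purchases after the initial date occur at the same continuous health threshold and at the buyer's own actuarially fair price. The threshold is reached no later than the optimal time under symmetric information, and the gap can survive as private information vanishes. In a time-homogeneous model with linear utility, a common discount rate and no fee or bequest, the limiting rule is to annuitize when the annuity rate reaches the fund's expected return, whereas the classical rule waits for the mortality force to reach the risk premium. In a Gompertz example the two ages are eleven years apart.
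\end{abstract}

\maketitle

\section{Introduction}

A retiree who buys a lifetime annuity gives up their savings for good, in return for an income that lasts as long as they do. Waiting keeps the savings invested. It also brings news about the retiree's health, much of which the insurer never sees. The insurer therefore cannot rely on a population life table. What matters for its balance sheet is the mortality of the people who buy at a given age, and they have chosen that age in the light of their health and of the prices they expect at all other ages.

The theory of optimal annuitization treats one half of this circle: it fixes the \emph{objective} mortality used in pricing and finds the best time to buy. In the model of Buttarazzi, De Angelis and Stabile \cite{BDS}, which is our starting point, the individual's \emph{subjective} mortality is an idiosyncratic stochastic process, while the objective one is a constant interpreted as a population average. Once mortality is idiosyncratic, however, the optimal rule itself decides who the annuitants are. Is there an objective mortality consistent with the behaviour that it induces? Is it unique? Do the known annuitization rules survive?

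We answer these questions for mortality driven by a privately observed one-dimensional diffusion. The model allows for age dependence, a fixed acquisition fee and risk aversion. The economic restrictions are a single-crossing condition, which limits the bequest motive, and the presence of health states that decline a fair annuity (Assumption \ref{ass:sc}). Our findings are as follows.
\begin{itemize}
\item There is an equilibrium if initial health is deterministic or has an atomless law. After the initial date, individuals buy when their health deteriorates to a continuous threshold $b(t,x)$, which depends on age and wealth (Theorem \ref{thm:exist}).
\item In every equilibrium, all purchases after the initial date take place at this same threshold, which does not depend on the initial distribution of health. The date of purchase reveals the buyer's health, and each of these buyers pays their own fair price without medical underwriting (Theorem \ref{thm:unique}).
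\item The threshold is reached no later than the optimal annuitization time under symmetric information (Theorem \ref{thm:game}).
\item With time-homogeneous health dynamics, power utility, a common discount rate and no fee or bequest, the equilibrium annuity rate is a constant given by a scalar equation. For linear utility it tends to the fund's expected return as the private noise in biological age vanishes. The acceleration of purchases and the welfare loss do not vanish with the noise (Theorem \ref{thm:explicit}).
\end{itemize}

\subsection{Annuity prices and private information}

Following Yaari \cite{Yaari}, the timing of an all-or-nothing purchase has been studied under deterministic mortality in \cite{MY,HD,DS} and under mortality with jumps in \cite{BDS,But}. Prices are exogenous in all these papers, and Milevsky and Young \cite[Sec.~4]{MY} explicitly leave equilibrium pricing aside. The classical rule, found in \cite{MY}, is to buy a fairly priced annuity when the mortality force reaches the (risk-adjusted) excess return on investment. Theorem \ref{thm:explicit} shows that its risk-neutral form is unstable under an arbitrarily small amount of private information. The same theorem gives conditions under which a constant objective mortality, assumed in \cite{BDS} for simplicity, is what competition produces in an ageing cohort.

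A separate literature studies annuity markets under adverse selection. Brugiavini \cite{Bru} shows that individuals may contract before they learn their survival prospects, and Lau and Zhang \cite{LZ} allow for heterogeneous early signals. In those models information arrives at a small number of dates. For empirical evidence on selection see \cite{FP}.

The idea that the time of a transaction signals private information, and may be hurried as a result, is well established \cite{GM,BL}. It is also classical that a separating outcome does not depend on the distribution of types, so that its distortion persists when that distribution concentrates \cite{Riley}. Trade with private information that develops through learning is studied in \cite{Hwang,MMW}. Our no-entry condition is modelled on the ``no deals'' condition of Daley and Green \cite{DG}, where the type is fixed and news is public. Mathematically, the closest work is that of Kruse and Strack \cite{KS1,KS2}. Given a time-dependent threshold for a privately observed process, they find the transfer that implements it under a single-crossing condition. In our problem both the threshold and the transfer are unknown, they are linked by a zero-profit condition, and they may depend on a second, public diffusion. To our knowledge, no existence and uniqueness result of the present kind was previously available.

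\subsection{Mathematical contribution}

An equilibrium is a fixed point in which a three-dimensional optimal stopping problem determines the law of the buyers, and that law determines the stopping payoff. We first apply a Doob transform with the individual's annuity factor, which removes health from the stopping payoff. We then solve a sequence of ordinary stopping problems, each describing one round of outbidding among insurers. This is a form of Perron's method. Its key property is that, at each round, individuals can attain their value without buying any contract on which the insurer loses money.

The main difficulty is uniqueness. Prices are only assumed to be optional processes in the market filtration, and the equilibrium conditions constrain only the health states that are present in the population. We first determine those states. We then show that the value of an individual who has stayed in the market too long does not depend on their health. These two facts allow a probabilistic comparison argument. We also represent the equilibrium value by an inf-sup formula, as in games between a stopper and a singular controller \cite{BDI}.

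Continuity of the health process is essential to our proof. For the jump model of \cite{BDS} we only give an example (Remark \ref{rem:pdmp}). We do not treat strong bequest motives, purchase subsidies, or insurers that can commit to future prices.

\subsection{Structure of the paper}

Section \ref{sec:form} sets out the model and the main theorems, and Section \ref{sec:num} illustrates them numerically. Section \ref{sec:given} studies the individual's problem at given prices. The equilibrium is constructed in Section \ref{sec:exist}, uniqueness is proved in Section \ref{sec:unique}, and the time-homogeneous model is solved in Section \ref{sec:hom}. Appendix \ref{app} justifies the change of measure.

\section{Problem Formulation}\label{sec:form}

\subsection{Financial and demographic modelling}

A probability space $(\Omega,\cF,\P)$ carries two Brownian motions $B$ and $W$, a real random variable $Y_0$ and a uniform random variable $\Upsilon$, all independent. The last one allows for randomised decisions. The individual observes the augmented filtration $\bF=(\cF_t)$ generated by $(Y_0,\Upsilon,B,W)$. Insurers observe only the augmented filtration $\bF^B=(\cF^B_t)$ of $B$. We think of a large cohort whose members share $B$ and have independent copies of the other variables.

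Wealth $X$ and the health index $Y$ evolve according to
\[
\ud X_t=(\theta-\alpha)X_t\ud t+\sigma X_t\ud B_t,\quad X_0=x_0>0,\qquad \ud Y_t=m(t,Y_t)\ud t+\eps\ud W_t .
\]
Here $\theta$ is the fund's expected return, $\alpha>0$ is the dividend rate and $\sigma,\eps>0$. The mortality force is $\mu(t,Y_t)$, so that large values of $Y$ mean poor health. Given $\cF_\infty$, the individual is alive at time $t$ with probability $\e^{-\Lambda_t}$, where $\Lambda_t=\int_0^t\mu(s,Y_s)\ud s$. We write $Z_t=(t,X_t)$ for the public state and $z=(t,x)$ for its generic value.

\begin{assumption}\label{ass:mort}
The functions $m$ and $\mu$ are bounded and Lipschitz on $[0,\infty)\times\R$. There are constants $0\le\mu_m<\mu_M$ such that, for each $t$, the map $\mu(t,\cdot)$ is strictly increasing with range $(\mu_m,\mu_M)$.
\end{assumption}

The individual discounts at rate $\rho>0$ and values a unit annuity at
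\[
a(t,y)\coloneqq\E\Big[\int_t^\infty\e^{-\rho(s-t)-(\Lambda_s-\Lambda_t)}\ud s\,\Big|\,Y_t=y\Big].
\]
Its cost $\hat a(t,y)$ to an insurer is given by the same formula with the insurer's rate $\hat\rho>0$. We set
\[
\lambda\coloneqq 1/a,\qquad f\coloneqq 1/\hat a,\qquad I\coloneqq[\hat\rho+\mu_m,\hat\rho+\mu_M].
\]
Thus $f(t,y)$ is the \emph{fair annuity rate} in health state $y$. Both $\lambda$ and $f$ are bounded, Lipschitz and strictly increasing in $y$. Moreover $f$ extends continuously to $y=\pm\infty$, where its values are the endpoints of $I$ (see Appendix \ref{app}).

Income is evaluated with a utility function $u$, and bequest with $\nu u$, where $\nu\in[0,1]$. The acquisition fee is $K$.

\begin{assumption}\label{ass:u}
One of the following holds:
\begin{itemize}
\item[(a)] $u$ is strictly increasing and Lipschitz on $[0,\infty)$, $u(0)=0$ and $K\ge0$. In this case we set $p=1$.
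\item[(b)] $u(v)=v^p/p$ with $p<1$, $p\neq0$, and $K=\nu=0$.
\end{itemize}
In addition, $\kappa\coloneqq p(\theta-\alpha)+\frac12p(p-1)\sigma^2<\rho+\mu_m$.
\end{assumption}

\subsection{Optimization problem and equilibrium}

A \emph{tariff} is an $\bF^B$-optional process $c$ with values in $I$. An individual who annuitizes at time $t$ receives the income $c_t(X_t-K)^+$ for life. One may read $c_t-\hat\rho$ as the objective mortality force quoted at time $t$. Given a tariff, the individual chooses an $\bF$-stopping time $\tau\le\infty$ to maximise
\begin{equation}\label{eq:payoff}
\begin{aligned}
\E\Big[&\int_0^\tau\e^{-\rho t-\Lambda_t}\big(u(\alpha X_t)+\nu\mu(t,Y_t)u(X_t)\big)\ud t\\
&+\e^{-\rho\tau-\Lambda_\tau}a(\tau,Y_\tau)\,u\big(c_\tau(X_\tau-K)^+\big)\Big].
\end{aligned}
\end{equation}
Terminal payoffs are always zero on $\{\tau=\infty\}$. For linear $u$ and constant $c$ this is the criterion of \cite{BDS}.

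Let $a(t,Y_t)R_t$ be the value of the same problem restarted at time $t$, conditionally on $\cF_t$ and on survival. Then $R_t$ is a reservation utility: an unexpected offer of lifetime income $v$ is strictly attractive if and only if $u(v)>R_t$. The insurer's margin per unit of net premium on a sale at rate $c'$, weighted by survival, is
\[
\pi_t(c')\coloneqq\e^{-\Lambda_t}\big(1-c'\hat a(t,Y_t)\big).
\]

\begin{definition}\label{def:eq}
A tariff $c$ and an $\bF$-stopping time $\tau$ form an \emph{equilibrium} if:
\begin{itemize}
\item[(E1)] \emph{(Optimality)} $\tau$ maximises \eqref{eq:payoff}.
\item[(E2)] \emph{(Zero profit)} $\E[h_\tau\pi_\tau(c_\tau)\ind_{\{\tau<\infty\}}]=0$ for every bounded $\bF^B$-optional process $h$.
\item[(E3)] \emph{(No profitable entry)} For every $t\ge0$ and every $\cF^B_t$-measurable $c'\in I$,
\[
\E\big[\pi_t(c')\ind_{\{\tau>t,\ u(c'(X_t-K)^+)>R_t\}}\big]\le0 .
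\]
\end{itemize}
\end{definition}

Condition (E2) requires insurers to break even on average over the buyers at each date and market history. It does not require them to break even on each buyer. Condition (E3) says that an entrant cannot profit from a one-off offer to those who have not yet bought.

\subsection{A reformulation via change of measure}

We measure utility in units of the individual's own annuity factor. Set
\[
g(z,y)\coloneqq\lambda(t,y)\big(u(\alpha x)+\nu\mu(t,y)u(x)\big),\qquad \phi(z,y)\coloneqq u\big(f(t,y)(x-K)^+\big),
\]
and $D_{t,s}\coloneqq\exp(-\int_t^s\lambda(r,Y_r)\ud r)$. To a tariff we associate the process $q_t\coloneqq u(c_t(X_t-K)^+)$. Let $\Q$ be the law of $(Y_0,\Upsilon,B,Y)$ when the dynamics of $Y$ is replaced by
\begin{equation}\label{eq:YQ}
\ud Y_t=\tilde m(t,Y_t)\ud t+\eps\ud\widetilde W_t,\qquad \tilde m\coloneqq m+\eps^2a_y/a ,
\end{equation}
with $\widetilde W$ a Brownian motion independent of $(Y_0,\Upsilon,B)$. We write $\tE$ for expectation under $\Q$ and $\tE_t=\tE[\,\cdot\,|\cF_t]$. Stopping times and tariffs are regarded as non-anticipative functionals of the paths, so that they are defined under both laws.

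\begin{proposition}\label{prop:Q}
The drift $\tilde m$ is bounded, Lipschitz in $y$ and $\frac12$-H\"older in $t$, uniformly. The laws $\P$ and $\Q$ are equivalent on every finite horizon. The payoff \eqref{eq:payoff} equals
$\tE\big[a(0,Y_0)\big(\int_0^\tau D_{0,s}g(Z_s,Y_s)\ud s+D_{0,\tau}q_\tau\big)\big]$, and
\begin{equation}\label{eq:R}
R_t=\esssup_{\gamma\ge t}\tE_t\Big[\int_t^\gamma D_{t,s}g(Z_s,Y_s)\ud s+D_{t,\gamma}q_\gamma\Big],
\end{equation}
where $\gamma$ ranges over $\bF$-stopping times.
\end{proposition}

The proof is in Appendix \ref{app}. The stopping payoff in \eqref{eq:R} no longer depends on health. In the same units, the value of never annuitizing is
\[
U^0(z,y)\coloneqq\tE_{z,y}\Big[\int_t^\infty D_{t,s}g(Z_s,Y_s)\ud s\Big].
\]

\begin{assumption}\label{ass:sc}
For every $z=(t,x)\in[0,\infty)\times(0,\infty)$:
\begin{itemize}
\item[(i)] \emph{(Single crossing)} $\big(\lambda(t,y')-\lambda(t,y)\big)U^0(z,y')>g(z,y')-g(z,y)$ for all $y<y'$;
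\item[(ii)] there is $y\in\R$ with $U^0(z,y)>\phi(z,y)$.
\end{itemize}
\end{assumption}

\begin{remark}\label{rem:ass}
If $\nu=0$, condition (i) reads $U^0(z,y)>u(\alpha x)$. Since $\int_t^\infty D_{t,s}\lambda(s,Y_s)\ud s=1$ and $X$ is independent of $Y$, it holds whenever $\E[u(\alpha X_s)|X_0=x]>u(\alpha x)$ for all $s,x>0$.

For linear utility with $\nu=0$ we have $U^0(z,-\infty)=\alpha x(\rho+\mu_m)/(\rho+\mu_m-\kappa)$. If also $\hat\rho=\rho$, Assumptions \ref{ass:u} and \ref{ass:sc} therefore hold as soon as
\begin{equation}\label{eq:simple}
0<\theta-\alpha<\rho+\mu_m<\theta ,
\end{equation}
for every fee $K\ge0$ and every mortality model in Assumption \ref{ass:mort}. They remain true for $\nu>0$ if $y\mapsto\lambda\cdot\big(\frac{\alpha\kappa}{\rho+\mu_M-\kappa}-\nu\mu\big)$ is strictly increasing, because $U^0\ge\alpha x+\frac{\alpha\kappa x}{\rho+\mu_M-\kappa}$.
\end{remark}

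\subsection{Preliminaries from optimal stopping theory}\label{sec:prelim}

Set $\psi(x)\coloneqq1+x^p$, $\psi_t\coloneqq\psi(X_t)$ and $\eta\coloneqq\rho+\mu_m-\kappa^+>0$. By Assumption \ref{ass:u} there is $C_0$ such that, for $F\in\{g,\phi\}$ and $|h|\le1$,
\begin{equation}\label{eq:lip}
|F|\le C_0\psi,\qquad |F(t',x\e^h,y')-F(t,x,y)|\le C_0\psi(x)\big(|t-t'|+|h|+|y-y'|\big).
\end{equation}
Every tariff satisfies $|q_t|\le C_0\psi_t$. Since $\lambda\ge\rho+\mu_m$, the process $\e^{\eta(s-t)}D_{t,s}\psi_s$ is a supermartingale. Hence, for every stopping time $\gamma\ge t$,
\begin{equation}\label{eq:psi}
\tE_t\Big[\eta\int_t^\gamma D_{t,s}\psi_s\ud s+D_{t,\gamma}\psi_\gamma\Big]\le\psi_t .
\end{equation}
The process $\e^{-(\rho+\mu_m)s}\psi_s$ tends to zero and has an integrable supremum, by the exponential law of the maximum of a Brownian motion with negative drift. This justifies the uses of optional sampling and dominated convergence below. The letter $C$ denotes constants that depend only on the model.

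For a continuous function $G(z,y)$ with $|G|\le C_0\psi$, let
\[
\cS[G](z,y)\coloneqq\sup_{\gamma\ge t}\tE_{z,y}\Big[\int_t^\gamma D_{t,s}g(Z_s,Y_s)\ud s+D_{t,\gamma}G(Z_\gamma,Y_\gamma)\Big]\ge U^0(z,y).
\]
By standard theory \cite[Ch.~I.2]{PS}, the process
\begin{equation}\label{eq:N}
s\mapsto\int_t^sD_{t,r}g(Z_r,Y_r)\ud r+D_{t,s}\cS[G](Z_s,Y_s)
\end{equation}
is a supermartingale, and it is a martingale up to the first entry time into $\{\cS[G]=G\}$. That entry time is the smallest optimal stopping time. In particular, $\cS[G]\ge G'$ implies $\cS[G]\ge\cS[G']$.

For a merely optional $q$ we use the general theory of the Snell envelope \cite[Ch.~2]{ElK}, \cite[App.~I]{DM}. For any initial condition of $Y$, the value \eqref{eq:R} has an optional version with right limits, which dominates $q$ at all times. The analogue of \eqref{eq:N} satisfies the supermartingale inequality between stopping times, and for each $t$,
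\begin{equation}\label{eq:rightlim}
R_t=\max\{q_t,R_{t+}\}\quad\text{a.s.}
\end{equation}

We will often compare a value function with $\phi$. Fix $z$ and let $F:\R\to\R$ be continuous and non-increasing, with $F\ge U^0(z,\cdot)$. Its \emph{crossing point} is $\beta\coloneqq\sup\{y:F(y)>\phi(z,y)\}$, which belongs to $(-\infty,\infty]$ by Assumption \ref{ass:sc}(ii). If $x\le K$, then $\phi=0<U^0$ and $\beta=\infty$. If $x>K$, then $\phi(z,\cdot)$ is strictly increasing. In both cases $F>\phi(z,\cdot)$ to the left of $\beta$, $F<\phi(z,\cdot)$ to its right, and
\begin{equation}\label{eq:cross}
\sup_{y'\in\R}\min\{F(y'),\phi(z,y')\}=\phi(z,\beta)\le F(y)\qquad\text{for all real }y\le\beta .
\end{equation}

\subsection{Equilibrium annuitization strategies}

Starting from $U^0$, define
\begin{equation}\label{eq:iter}
q^{n+1}(z)\coloneqq\sup_{y\in\R}\min\{U^n(z,y),\phi(z,y)\},\qquad U^{n+1}\coloneqq\cS[q^{n+1}],\qquad n\ge0 .
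\end{equation}
When reservation utilities are given by $U^n$, the offer $q^{n+1}$ is the fair offer for the health state at the crossing point. Everyone who strictly prefers it is a profitable customer.

\begin{theorem}[Existence]\label{thm:exist}
Let Assumptions \ref{ass:mort}, \ref{ass:u} and \ref{ass:sc} hold. Then $U^n$ increases to a continuous function $U^*$, non-increasing in $y$. The crossing point $b(z)\in(-\infty,\infty]$ of $U^*(z,\cdot)$ is continuous in $z$. Let
\[
c^*(t,x)\coloneqq f\big(t,b(t,x)\big),\qquad\tau^*\coloneqq\inf\{t\ge0:Y_t\ge b(t,X_t)\}.
\]
\begin{itemize}
\item[(1)] If $Y_0\le b(0,x_0)$ a.s., then $c^*(t,X_t)$ and $\tau^*$ form an equilibrium, with $R_t=U^*(Z_t,Y_t)$.
\item[(2)] If $Y_0$ is deterministic or has an atomless law, there is an equilibrium whose tariff is $c^*(t,X_t)$ for all $t>0$.
\end{itemize}
\end{theorem}

\begin{theorem}[Uniqueness]\label{thm:unique}
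Let Assumptions \ref{ass:mort}, \ref{ass:u} and \ref{ass:sc} hold, let $Y_0$ have any law, and let $(c,\tau)$ be any equilibrium. Then, almost surely,
\begin{alignat*}{2}
&\tau=\inf\{t>0:Y_t\ge b(t,X_t)\}&&\text{on }\{\tau>0\},\\
&Y_\tau=b(\tau,X_\tau)\ \text{ and }\ c_\tau=c^*(\tau,X_\tau)=1/\hat a(\tau,Y_\tau)\qquad&&\text{on }\{0<\tau<\infty\}.
\end{alignat*}
If $Y_0=y_0<b(0,x_0)$ is deterministic, then either $\tau=\tau^*$ a.s.\ or $\tau=0$ a.s. The second case is impossible if $U^0(0,x_0,y_0)>\phi(0,x_0,y_0)$.
\end{theorem}

Thus different health states can be pooled only at the date on which the market opens. At any later date, the buyers are the least healthy among those who have not yet annuitized. The theorem concerns the rates at which trade takes place, and makes no claim about quotes that nobody accepts.

Under symmetric information each individual is always offered their own fair rate. The value is then $U^{\rm s}\coloneqq\cS[\phi]$, and we denote the smallest optimal time by $\tau^{\rm s}$. For the next statement, let $\Xi$ be the class of non-negative, adapted, right-continuous, non-decreasing step processes with finitely many jumps on bounded intervals. For $\xi\in\Xi$ let
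\[
Y^\xi_s=y+\int_t^s\tilde m(r,Y^\xi_r)\ud r+\eps(\widetilde W_s-\widetilde W_t)-\xi_s,\qquad s\ge t,
\]
and let $D^\xi$ be the corresponding discount factor.

\begin{theorem}[Effect of private information]\label{thm:game}
Under Assumptions \ref{ass:mort}, \ref{ass:u} and \ref{ass:sc} we have $U^*\le U^{\rm s}$ and $\tau^*\le\tau^{\rm s}$. Moreover,
\begin{equation}\label{eq:game}
U^*(z,y)=\inf_{\xi\in\Xi}\sup_{\gamma\ge t}\tE_{z,y}\Big[\int_t^\gamma D^\xi_{t,s}g(Z_s,Y^\xi_s)\ud s+D^\xi_{t,\gamma}\phi(Z_\gamma,Y^\xi_\gamma)\Big].
\end{equation}
\end{theorem}

In words, $U^*$ is the symmetric-information value against an opponent who can improve the individual's health at no cost.

Finally, suppose that $m$ and $\mu$ do not depend on $t$, so that age matters only through health, and that
\begin{equation}\label{eq:homog}
u(v)=v^p/p\ \text{ with } p\le1,\ p\ne0,\qquad K=\nu=0,\qquad\hat\rho=\rho,\qquad\kappa/p>0 .
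\end{equation}
The function $H(c)\coloneqq c\,(1-(\alpha/c)^p)/p$ is non-positive on $(0,\alpha]$ and has $H'\ge1$ on $[\alpha,\infty)$. Let $c_\circ$ be the unique solution of $H(c)=\kappa/p$. It does not depend on the mortality model, and $c_\circ=\theta$ when $p=1$. Let $\Phi$ be the increasing fundamental solution of $\frac12\eps^2\Phi''+m\Phi'=(\rho-\kappa+\mu)\Phi$, and set
\[
w(y)\coloneqq\Phi(y)\exp\Big(\frac2{\eps^2}\int_0^ym(r)\ud r\Big),\qquad\bar a(y)\coloneqq\frac{\int_{-\infty}^ya(r)w(r)\ud r}{\int_{-\infty}^yw(r)\ud r}.
\]

\begin{theorem}[Explicit solution and vanishing noise]\label{thm:explicit}
Let Assumptions \ref{ass:mort} and \ref{ass:u} hold with $m,\mu$ independent of $t$. Assume \eqref{eq:homog} and $\rho+\mu_m<c_\circ<\rho+\mu_M$. Then Assumption \ref{ass:sc} holds, and:
\begin{itemize}
\item[(1)] The threshold $b$ is a finite constant. It is the unique solution of
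\begin{equation}\label{eq:b}
1-\big(\alpha a(b)\big)^p=\kappa\,\bar a(b),
\end{equation}
and the equilibrium rate $c^*=1/a(b)$ satisfies $c^*>c_\circ$.
\item[(2)] Let $m\equiv1$ and let $a_\circ$ be the annuity factor for $\eps=0$. As $\eps\downarrow0$ we have $c^*=c_\circ+O(\eps^2)$ and $b\to y_1$, where $1/a_\circ(y_1)=c_\circ$.
\item[(3)] Let also $p=1$, and define $y_2$ by $\mu(y_2)=\theta-\rho$. Then $y_1<y_2$. For deterministic $Y_0=y_0<y_1$, $\P$-a.s.,
\[
\lim_{\eps\downarrow0}\tau^*=y_1-y_0<y_2-y_0\le\liminf_{\eps\downarrow0}\tau^{\rm s}.
\]
The lower limit of the welfare loss $a(y_0)(U^{\rm s}-U^*)(0,x_0,y_0)$ is at least
\begin{equation}\label{eq:loss}
x_0\int_{y_1}^{y_2}\exp\Big(-\int_{y_0}^y(\rho-\kappa+\mu(r))\ud r\Big)\big(\theta-\rho-\mu(y)\big)\ud y>0 .
\end{equation}
\end{itemize}
\end{theorem}

\section{Numerical illustration of annuitization decisions}\label{sec:num}

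We evaluate the limits in Theorem \ref{thm:explicit}(3), reading $Y_t=y_0+t+\eps W_t$ as biological age. We take $\theta=0.087858$, $\alpha=0.0615$ and $\rho=0.0404$ from \cite{BDS}, with linear utility, $K=\nu=0$ and $\hat\rho=\rho$. Mortality follows the Gompertz law $\mu(y)=\frac1{10.5}\exp(\frac{y-88.18}{10.5})$, modified above age $120$ so that it is bounded and strictly increasing. The modification does not affect the digits reported. Here $\mu_m=0$ and \eqref{eq:simple} holds.

\begin{table}[h]
\centering
\begin{tabular}{lccc}
\toprule
&Rule&Age at purchase&Annuity rate\\
\midrule
Symmetric information, $\eps=0$&$\mu(y)=\theta-\rho$&$80.9$&$13.3\%$\\
Private information, $\eps\downarrow0$&$1/a_\circ(y)=\theta$&$69.9$&$8.8\%$\\
\bottomrule
\end{tabular}
\medskip
\caption{Annuitization without private information and with a vanishing amount of it.}
\end{table}

For $y_0=60$, never annuitizing is worth about $1.24\,x_0$, while a fair annuity is worth $x_0$. By Theorem \ref{thm:unique}, $\tau^*$ is then the only equilibrium purchase time for small $\eps$. The loss \eqref{eq:loss} is about $13\%$ of initial wealth.

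The economic mechanism is the following. Under symmetric information, an individual who waits is rewarded by the fund's return and by an annuity rate that rises as health declines. Under private information the second reward disappears. If the rate rose with age, slightly healthier individuals would find it worthwhile to take the contracts meant for the others, and insurers would lose money on them. The rate stays flat because those who buy later are those who have aged more slowly.

\section{Optimal Annuitization with a Given Tariff}\label{sec:given}

In Sections \ref{sec:given}--\ref{sec:unique}, Assumptions \ref{ass:mort}, \ref{ass:u} and \ref{ass:sc} are in force and we work under $\Q$. Our basic tool compares two individuals who use the same stopping time.

\begin{lemma}\label{lem:id}
Let $\gamma\ge t$ be a stopping time. For $i=1,2$ let $\lambda^i,g^i,G^i$ be optional processes with $\rho+\mu_m\le\lambda^i\le\rho+\mu_M$ and $|g^i_s|+|G^i_s|\le C\psi_s$. Let $D^i$ be the discount factor with rate $\lambda^i$, and
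\[
J^i_s\coloneqq\tE_s\Big[\int_s^\gamma D^i_{s,r}g^i_r\ud r+D^i_{s,\gamma}G^i_\gamma\Big],\qquad t\le s\le\gamma .
\]
Then $J^i$ has a continuous version, with $|J^i_s|\le C\psi_s$ and $J^i_\gamma=G^i_\gamma$ on $\{\gamma<\infty\}$, and
\begin{equation}\label{eq:id}
J^1_t-J^2_t=\tE_t\Big[\int_t^\gamma D^1_{t,s}\big(g^1_s-g^2_s+(\lambda^2_s-\lambda^1_s)J^2_s\big)\ud s+D^1_{t,\gamma}(G^1_\gamma-G^2_\gamma)\Big].
\end{equation}
\end{lemma}

\begin{proof}
The bound follows from \eqref{eq:psi}. The process $\int_t^sD^i_{t,r}g^i_r\ud r+D^i_{t,s}J^i_s$, stopped at $\gamma$, is a martingale. It is continuous because $\bF$ is generated by $\cF_0$ and two Brownian motions. Thus $J^i$ has drift $\lambda^iJ^i-g^i$. Integration by parts applied to $D^1_{t,s}(J^1_s-J^2_s)$ gives \eqref{eq:id}.
\end{proof}

Let $L>0$ be a Lipschitz constant of $\tilde m$ in $y$. For a constant $C_1$, taken large enough for the next two proofs, set
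\[
k_h(s)\coloneqq\min\{1,\sqrt h\,\e^{Ls}\},\qquad\omega(h)\coloneqq C_1\int_0^\infty\e^{-\eta s}k_h(s)\ud s .
\]
Then $\omega(h)\to0$ as $h\downarrow0$. Given a tariff and an $\cF_t$-measurable $\zeta$, let $\cR_t(\zeta)$ be the right-hand side of \eqref{eq:R} when \eqref{eq:YQ} is restarted from $\zeta$ at time $t$. In particular $R_t=\cR_t(Y_t)$.

\begin{proposition}\label{prop:field}
Fix a tariff and $t\ge0$.
\begin{itemize}
\item[(a)] The random function $y\mapsto\cR_t(y)$ has an $\cF^B_t$-measurable version such that $|\cR_t(y)-\cR_t(y')|\le\omega(|y-y'|)\psi_t$. Its value at $y=\zeta$ is $\cR_t(\zeta)$.
\item[(b)] This function is non-increasing and dominates $U^0(Z_t,\cdot)$.
\item[(c)] Let $\tau$ maximise \eqref{eq:payoff} and let $J_s$, $s\le\tau$, be its continuous conditional payoff, as in Lemma \ref{lem:id}. Then $J_t=\cR_t(Y_t)$ a.s.\ on $\{\tau\ge t\}$. Moreover, a.s.\ on $\{\tau>t\}$, we have $\cR_t(y)>\cR_t(Y_t)$ for all $y<Y_t$.
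\end{itemize}
The modulus in (a) and the monotonicity in (b) also hold for $U^0(z,\cdot)$, and for $\cS[q](z,\cdot)$ when $q$ is a continuous function of $z$ alone with $|q|\le C_0\psi$.
\end{proposition}

\begin{proof}
(a) For deterministic $y$, the rewards are adapted to the filtration generated by $B$ and by the increments of $\widetilde W$ after $t$. From time $t$ onwards, $\bF$ is the enlargement of this filtration by an independent $\sigma$-algebra. Such an enlargement does not change the Snell envelope, so $\cR_t(y)$ is $\cF^B_t$-measurable.

Solutions of \eqref{eq:YQ} started from $\zeta$ and $\zeta'$ are at distance at most $|\zeta-\zeta'|\e^{L(s-t)}$ at time $s$. If they use the same stopping time, the terminal term in \eqref{eq:id} vanishes. By \eqref{eq:lip} the integrand is bounded by $CD^1_{t,s}\psi_sk_{|\zeta-\zeta'|}(s-t)$. This gives $|\cR_t(\zeta)-\cR_t(\zeta')|\le\omega(|\zeta-\zeta'|)\psi_t$. We obtain the required version by extension from rational $y$, and the last claim by approximating $\zeta$ with countably valued variables.

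(b) Let $Y^1,Y^2$ start from $y<y'$. Then $Y^1<Y^2$ at all times. Fix $\gamma\ge t$ and let $J^2$ be its conditional payoff for $Y^2$. We first reduce to the case
\begin{equation}\label{eq:aboveU0}
J^2_s\ge U^0(Z_s,Y^2_s),\qquad t\le s\le\gamma .
\end{equation}
Let $\gamma_1$ be the first $s\in[t,\gamma]$ at which $J^2_s\le U^0(Z_s,Y^2_s)$, with $\inf\varnothing=\infty$. Replace $\gamma$ by $\infty$ on the $\cF_\gamma$-measurable event $\{\gamma_1<\infty\}$. The new conditional payoff equals $U^0(Z,Y^2)$ from $\gamma_1$ onwards, and it is at least the old one up to $\gamma_1\wedge\gamma$. So \eqref{eq:aboveU0} holds and $J^2_t$ has not decreased.

Under \eqref{eq:aboveU0}, Assumption \ref{ass:sc}(i) shows that the integrand in \eqref{eq:id} is strictly positive. Hence $\cR_t(y)\ge J^1_t\ge J^2_t$, and monotonicity follows. The lower bound is obtained with $\gamma=\infty$.

(c) If $J_t<R_t$ on a non-null subset of $\{\tau\ge t\}$, we could improve $\tau$ by switching to a better stopping time on part of that subset. This proves the first claim. By continuity, $J_s\ge U^0(Z_s,Y_s)$ for all $s\le\tau$. On $\{\tau>t,\,y<Y_t\}$ apply \eqref{eq:id} with $Y^2=Y$ and $\gamma=\tau\vee t$. The integrand is strictly positive on an interval of positive length, so $\cR_t(y)>J_t$. This holds simultaneously for all rational $y$, and then for all $y$ by (b).

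The final statement follows from the same arguments with $X_t=x$, using only $\gamma=\infty$ in the case of $U^0$.
\end{proof}

The next estimate reproduces exactly the same modulus in its conclusion as in its hypothesis, so it can be iterated.

\begin{proposition}\label{prop:stab}
Let $0\le h_1\le h\le1$ and $|h_2|\le h$, and write $TF(t,x,y)=F(t+h_1,x\e^{h_2},y)$. Then $|TF-F|\le\omega(h)\psi$ for $F\in\{\phi,U^0\}$. If $q$ is a continuous function of $z$ with $|q|\le C_0\psi$, then
\[
|Tq-q|\le\omega(h)\psi\quad\implies\quad|T\cS[q]-\cS[q]|\le\omega(h)\psi .
\]
\end{proposition}

\begin{proof}
The claim for $\phi$ follows from \eqref{eq:lip}. Start the state process from $(t,x,y)$ and from $(t+h_1,x\e^{h_2},y)$. Index both by elapsed time $s$ and drive them with the same Brownian motions. By Gronwall's lemma the two health indices differ by at most $C\sqrt h\,\e^{Ls}$. Let $D_s$ and $\psi_s$ refer to the first process. For a common stopping time $\gamma$, \eqref{eq:lip} and \eqref{eq:id} give
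\[
|J^1_0-J^2_0|\le C\,\tE\Big[\int_0^\gamma D_s\psi_sk_h(s)\ud s\Big]+\omega(h)\tE[D_\gamma\psi_\gamma],
\]
with $C$ independent of $q$ and $C_1$. The function $s\mapsto\e^{\eta s}\tE[D_s\psi_s\ind_{\{s<\gamma\}}]$ is non-increasing, while $k_h$ is non-decreasing. Chebyshev's integral inequality for the probability measure $\eta\e^{-\eta s}\ud s$ yields
\[
\tE\Big[\int_0^\gamma D_s\psi_sk_h(s)\ud s\Big]\le\frac{\eta\,\omega(h)}{C_1}\,\tE\Big[\int_0^\gamma D_s\psi_s\ud s\Big].
\]
For $C_1\ge C$, \eqref{eq:psi} now gives $|J^1_0-J^2_0|\le\omega(h)\psi(x)$. Taking suprema over $\gamma$ proves the claim for $\cS[q]$, and taking $\gamma=\infty$ proves it for $U^0$.
\end{proof}

We also need to know that a short wait followed by a fair purchase is worth little more than an immediate fair purchase.

\begin{lemma}\label{lem:short}
Let $Y$ start from an $\cF_t$-measurable $\zeta$ at time $t$. Let $\gamma\ge t$ be a stopping time and set $d\coloneqq1-\tE_t[D_{t,\gamma}\psi_\gamma]/\psi_t\in[0,1]$. Then
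\[
\tE_t\Big[\int_t^\gamma D_{t,s}g(Z_s,Y_s)\ud s+D_{t,\gamma}\phi(Z_\gamma,Y_\gamma)\Big]\le\phi(Z_t,\zeta)+C\sqrt d\,\psi_t .
\]
\end{lemma}

\begin{proof}
Mollify $\phi$ at scale $\delta\in(0,1]$ in the variables $(t,\log x,y)$, using a one-sided kernel in $t$. By \eqref{eq:lip}, the resulting function is within $C\delta\psi$ of $\phi$, and its first and second derivatives are bounded by $C\psi/\delta$. In these variables the generator has bounded coefficients. By Dynkin's formula and \eqref{eq:psi}, the left-hand side is at most
\[
\phi(Z_t,\zeta)+C\delta\psi_t+\frac C\delta\,\tE_t\Big[\int_t^\gamma D_{t,s}\psi_s\ud s\Big]\le\phi(Z_t,\zeta)+C\Big(\delta+\frac d\delta\Big)\psi_t .
\]
Take the infimum over rational $\delta$.
\end{proof}

\section{Construction of the Equilibrium}\label{sec:exist}

\subsection{Properties of the value function}

\begin{proposition}\label{prop:limit}
The sequences in \eqref{eq:iter} increase to continuous functions $q^*$ and $U^*$. The function $U^*$ is non-increasing in $y$, and
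\begin{equation}\label{eq:fixed}
q^*(z)=\sup_{y\in\R}\min\{U^*(z,y),\phi(z,y)\},\qquad U^*=\cS[q^*]=\cS[q^*\wedge\phi].
\end{equation}
\end{proposition}

\begin{proof}
Suppose that $U^n\ge U^0$ and that $|TU^n-U^n|\le\omega(h)\psi$ for all the shifts in Proposition \ref{prop:stab}. Then $|q^{n+1}|\le C_0\psi$ by Assumption \ref{ass:sc}(ii). Also $|Tq^{n+1}-q^{n+1}|\le\omega(h)\psi$, because minima and suprema preserve this bound. Hence $q^{n+1}$ is continuous, and $U^{n+1}$ has the two properties assumed for $U^n$. By induction and Proposition \ref{prop:field}, both sequences are locally bounded and equicontinuous, and each $U^n$ is non-increasing in $y$. Since $U^1\ge U^0$ and both operations in \eqref{eq:iter} preserve order, the sequences increase. Their limits are therefore continuous.

We claim that
\begin{equation}\label{eq:noloss}
U^n=\cS[q^n\wedge\phi],\qquad n\ge1 .
\end{equation}
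Let $V\coloneqq\cS[q^{n+1}\wedge\phi]\le U^{n+1}$. We have $V\ge U^n$: this is clear for $n=0$, and for $n\ge1$ it follows from the induction hypothesis and $q^{n+1}\ge q^n$. If $\phi(z,y)\ge q^{n+1}(z)$, immediate stopping gives $V(z,y)\ge q^{n+1}(z)$. If $\phi(z,y)<q^{n+1}(z)$, the supremum in \eqref{eq:iter} can be restricted to $y'>y$. Monotonicity of $U^n$ then gives $q^{n+1}(z)\le U^n(z,y)\le V(z,y)$. Thus $V\ge q^{n+1}$ everywhere, so $V\ge\cS[q^{n+1}]=U^{n+1}$. This proves \eqref{eq:noloss}.

Increasing limits commute with suprema and with expectations. Letting $n\to\infty$ in \eqref{eq:iter} and \eqref{eq:noloss} gives \eqref{eq:fixed}.
\end{proof}

\subsection{Stopping and continuation regions}

For each $y$, the sets $\{b>y\}=\{U^*(\cdot,y)>\phi(\cdot,y)\}$ and $\{b<y\}=\{U^*(\cdot,y)<\phi(\cdot,y)\}$ are open. Hence $b$ is continuous. By \eqref{eq:cross},
\[
q^*(z)=\phi(z,b(z))=u\big(c^*(z)(x-K)^+\big).
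\]
For $y\ge b(z)$ we have $q^*(z)\le U^*(z,y)\le U^*(z,b(z))=q^*(z)$. Therefore
\begin{equation}\label{eq:regions}
U^*>\phi\ \text{ on }\{y<b(z)\},\qquad U^*=q^*\le\phi\ \text{ on }\{y\ge b(z)\}.
\end{equation}
It follows that the contact set $\{U^*=q^*\wedge\phi\}$ is exactly $\{y\ge b(z)\}$. Let $\gamma^*$ be the first entry time into this set. By \eqref{eq:fixed}, the process \eqref{eq:N} built on $U^*$ is a martingale up to $\gamma^*$. Thus
\begin{equation}\label{eq:rep}
U^*(z,y)=\tE_{z,y}\Big[\int_t^{\gamma^*}D_{t,s}g(Z_s,Y_s)\ud s+D_{t,\gamma^*}q^*(Z_{\gamma^*})\Big].
\end{equation}
If $y\le b(z)$, continuity of $b$ and of the paths gives
\begin{equation}\label{eq:fair}
Y_{\gamma^*}=b(Z_{\gamma^*})\quad\text{and}\quad q^*(Z_{\gamma^*})=\phi(Z_{\gamma^*},Y_{\gamma^*})\qquad\text{on }\{\gamma^*<\infty\}.
\end{equation}

\subsection{Proofs of Theorems \ref{thm:exist} and \ref{thm:game}}

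\begin{proof}[Proof of Theorem \ref{thm:exist}]
The claims on $U^*$ and $b$ are proved above. Write $b_0=b(0,x_0)$.

(1) Under the tariff $c^*(Z_t)$ we have $R_t=\cS[q^*](Z_t,Y_t)=U^*(Z_t,Y_t)$, and (E1) follows from \eqref{eq:rep}. By \eqref{eq:fair} the margin on every buyer is zero, which gives (E2). On $\{\tau^*>t\}$ we have $R_t>\phi(Z_t,Y_t)$. An offer $c'$ is then accepted only if $c'>f(t,Y_t)$, in which case its margin is negative. This gives (E3).

(2) We may assume $\P(Y_0>b_0)>0$, so that $b_0<\infty$ and $x_0>K$. We change the tariff only at time zero. If $Y_0=y_0$ is deterministic, take $c_0=f(0,y_0)$ and $\tau=0$. This is optimal because $\phi(0,x_0,y_0)\ge U^*(0,x_0,y_0)$, and (E2) and (E3) are immediate.

If $Y_0$ has no atoms, the pooled rate $\bar c(y)\coloneqq1/\E[\hat a(0,Y_0)|Y_0\ge y]$ is continuous on $[-\infty,b_0]$. The continuous function
\[
y\mapsto u\big(\bar c(y)(x_0-K)\big)-U^*(0,x_0,y)
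\]
is positive at $b_0$. Let $\bar y<b_0$ be one of its zeros, or $\bar y=-\infty$ if there is none. Take $c_0=\bar c(\bar y)$, and let $\tau=0$ on $\{Y_0\ge\bar y\}$ and $\tau=\tau^*>0$ otherwise. By monotonicity, $U^*(0,x_0,Y_0)$ is at most $q_0$ on the first event and at least $q_0$ on the second. So $\tau$ attains $\max\{q_0,U^*(0,x_0,Y_0)\}$, which bounds the conditional payoff of any stopping time. This is (E1). The definition of $\bar c$ gives zero profit at time zero, and the rest is as in (1).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:game}]
By \eqref{eq:fixed}, $U^*=\cS[q^*\wedge\phi]\le\cS[\phi]=U^{\rm s}$. At a point where $U^{\rm s}=\phi$ we thus have $U^*\le\phi$, that is, $y\ge b(z)$. Hence $\tau^*\le\tau^{\rm s}$.

For $\xi\in\Xi$ let $N^\xi$ be the process \eqref{eq:N} built on $U^*$, $Y^\xi$ and $D^\xi$. Let $\gamma$ be the first time at which $Y^\xi\ge b(Z)$. Up to $\gamma$, the process $N^\xi$ is a martingale between the jumps of $\xi$. It does not decrease at those jumps, because $U^*$ is non-increasing in $y$. By right-continuity and \eqref{eq:regions}, $\phi\ge U^*$ at $(Z_\gamma,Y^\xi_\gamma)$. So the payoff of $\gamma$ in \eqref{eq:game} is at least $U^*(z,y)$.

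Conversely, fix $\delta>0$. Let $\xi$ move $Y^\xi$ down to $b(Z)$ whenever $\phi(Z,Y^\xi)\ge q^*(Z)+\delta\psi(X)$. Between consecutive jumps, $\phi-q^*$ rises from $0$ to $\delta\psi\ge\delta$. Since $\tilde m$ is bounded and $Z$, $\widetilde W$, $q^*$ are continuous, \eqref{eq:lip} shows that the jump times cannot accumulate. Hence $\xi\in\Xi$. By \eqref{eq:regions} the jumps leave $U^*$ unchanged, so $N^\xi$ is a supermartingale starting from $U^*(z,y)$. Along the controlled path $\phi\le U^*+\delta\psi$. By \eqref{eq:psi}, every stopping time has payoff at most $U^*(z,y)+\delta\psi(x)$. Let $\delta\downarrow0$.
\end{proof}

\section{Uniqueness of the Equilibrium}\label{sec:unique}

Fix an equilibrium $(c,\tau)$ with $\P(\tau>0)>0$, and let $\cR_t$ and $J$ be as in Proposition \ref{prop:field}. For rational $t>0$ let $\beta_t$ be the crossing point of $\cR_t(\cdot)$ at $Z_t$. We use the abbreviations
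\[
\ell_t\coloneqq\phi(Z_t,\beta_t),\qquad\phi_t\coloneqq\phi(Z_t,Y_t),\qquad q^*_t\coloneqq q^*(Z_t).
\]
The variables $\beta_t$ and $\ell_t$ are $\cF^B_t$-measurable, but nothing is known about their regularity in $t$. We do know that $\beta_t\ge b^0(Z_t)$, where $b^0(z)$ is the crossing point of $U^0(z,\cdot)$. Like $b$, the function $b^0$ is continuous with values in $(-\infty,\infty]$.

\subsection{The population that has not annuitized}

We first rule out pooling after time zero.

\begin{proposition}\label{prop:nopool}
Almost surely, for all rational $t\in(0,\tau)$,
\begin{equation}\label{eq:below}
Y_t\le\beta_t\quad\text{and}\quad\phi_t\le\ell_t\le J_t .
\end{equation}
Almost surely on $\{0<\tau<\infty\}$,
\begin{equation}\label{eq:attau}
c_\tau=f(\tau,Y_\tau),\qquad J_\tau=q_\tau=\phi_\tau,\qquad Y_\tau=\lim_{t\uparrow\tau,\ t\in\mathbb Q}\beta_t .
\end{equation}
\end{proposition}

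\begin{proof}
Apply (E3) with $c'=f(t,\beta_t)$, an offer with utility $\ell_t$. If $Y_t\le\beta_t$, then $R_t\ge\ell_t$ by \eqref{eq:cross}, and the offer is declined. If $\tau>t$ and $Y_t>\beta_t$, Proposition \ref{prop:field}(c) gives $R_t<\cR_t(\beta_t)=\ell_t$. The offer is then accepted, and its margin is strictly positive. So this event is null, and \eqref{eq:below} follows.

On $\{0<\tau<\infty\}$, letting $t\uparrow\tau$ in \eqref{eq:below} gives $\phi_\tau\le J_\tau=q_\tau$. Also $X_\tau>K$: this is trivial if $K=0$, and otherwise it follows from $q_\tau=J_\tau\ge U^0(Z_\tau,Y_\tau)>0$. Hence $c_\tau\ge f(\tau,Y_\tau)$, that is, $\pi_\tau(c_\tau)\le0$. Condition (E2) with $h_t=\ind_{\{t>0\}}$ forces equality. By \eqref{eq:below}, $\phi(Z_t,\beta_t)\to\phi(Z_\tau,Y_\tau)$ as $t\uparrow\tau$. Since $\phi$ is continuous and $\phi(Z_\tau,\cdot)$ is strictly increasing, $\beta_t\to Y_\tau$.
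\end{proof}

We now condition on the whole path of $B$. This fixes $q$, $\cR$ and $\beta$, and it does not change the law of $(Y_0,\Upsilon,\widetilde W)$. We use the following consequence of Girsanov's theorem and the full support of Wiener measure.
\begin{itemize}
\item[(S)] Let $k:[s,t]\to\R$ be continuous and let $O\subset(-\infty,k(t))$ be a non-empty open interval. On $\{Y_s<k(s)\}$, there is positive conditional probability, given $\cF_s$ and $B$, that $Y<k$ on $[s,t]$ and $Y_t\in O$.
\end{itemize}
For rational $t>0$ consider the random measure
\[
n_t(\mathrm dy)\coloneqq\Q(\tau>t,\,Y_t\in\mathrm dy\,|\,B).
\]
It has no atoms, because $Y_t$ has a density, and by \eqref{eq:below} it does not charge $(\beta_t,\infty)$.

\begin{lemma}\label{lem:support}
Almost surely, for every rational $t>0$, we have $n_t\neq0$. Moreover, if $n_t((y,\infty))>0$, then $n_t$ charges every non-empty open interval in $(-\infty,y)$.
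\end{lemma}

\begin{proof}
Fix a path of $B$ outside a null set. Let $0<s<t$ be rational, and let $k$ be continuous with $k(r)\le\beta_r$ for all rational $r\in[s,t]$. By \eqref{eq:attau}, stopping in $(s,t]$ requires $Y_\tau\ge k(\tau)$. So an individual with $\tau>s$ who stays strictly below $k$ has $\tau>t$. Together with (S), this gives
\begin{equation}\label{eq:tube}
n_s\big((-\infty,k(s))\big)>0\ \implies\ n_t\text{ charges every non-empty open interval in }(-\infty,k(t)).
\end{equation}

Suppose that $n_t((y,\infty))>0$ and take $s=t/2$. Since $n_s$ has no atoms, $n_s$-almost every point has positive $n_s$-mass strictly to its left. We can therefore select a trajectory $k$ of $Y$ from the event $\{\tau>t,Y_t>y\}$ that satisfies \eqref{eq:below} and $n_s((-\infty,k(s)))>0$. The second claim follows from \eqref{eq:tube}.

As $s\downarrow0$, the mass of $n_s$ increases to $\Q(\tau>0|B)$. This equals $\P(\tau>0)>0$, because $\cF_0$ is independent of $B$. So $n_s\ne0$ for some rational $s<t$, and by the second claim the support of $n_s$ is unbounded below. Apply \eqref{eq:tube} with a finite constant $k\le\min_{r\in[s,t]}b^0(Z_r)$ to obtain $n_t\ne0$.
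\end{proof}

The next result concerns health states above $\beta_t$. They are absent from the population, but an individual can reach them by deviating. The idea is that, if such states gained from waiting, some individuals would follow the equilibrium strategy past $\beta$ without buying.

\begin{proposition}\label{prop:flat}
For every rational $t>0$, almost surely, $\cR_t(y)\ge\ell_t$ for all $y\in\R$.
\end{proposition}

\begin{proof}
Suppose not. By \eqref{eq:cross} and continuity in $y$, there are rationals $y'<y''$ such that the event
\[
A\coloneqq\{\phi(Z_t,y')>\cR_t(y')>\cR_t(y'')\}\in\cF^B_t
\]
has positive probability. Apply \eqref{eq:rightlim} to the value process of an individual started from $y''$ at time $t$. That process dominates $q$, so
\[
\max\Big\{q_t,\limsup_{s\downarrow t}q_s\Big\}\le\cR_t(y'')\quad\text{a.s.}
\]
In particular $\cR_t(y')>q_t$ on $A$. By \eqref{eq:rightlim}, the value process of an individual started from $y'$ is then right-continuous at $t$ on $A$. At rational times $s>t$ it equals $\cR_s(Y^{t,y'}_s)$, where $Y^{t,y'}$ is that individual's health index. The modulus in Proposition \ref{prop:field}(a) gives $\cR_s(y')\to\cR_t(y')$ as $s\downarrow t$ along the rationals.

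For almost every path of $B$ in $A$, there are thus $\delta>0$ and a rational $t'>t$ such that
\begin{equation}\label{eq:window}
\delta+\sup_{r\in[t,t']}q_r\le\cR_s(y')<\phi(Z_s,y')\qquad\text{for all rational }s\in[t,t'].
\end{equation}
Fix such a path. The second inequality gives $\beta_t<y'$ and $\beta_{t'}<y'$. By Lemma \ref{lem:support} and (S), the event
\[
\{\tau>t,\ \ Y<y'\text{ on }[t,t'],\ \ Y_{t'}>\beta_{t'}\}
\]
has positive conditional probability. On it, $J_s=\cR_s(Y_s)\ge\cR_s(y')$ for rational $s\in[t,t']$ with $s<\tau$. If $\tau\le t'$, continuity of $J$ and \eqref{eq:window} would give $q_\tau=J_\tau\ge q_\tau+\delta$. Hence $\tau>t'$ on this event. Then $n_{t'}$ charges $(\beta_{t'},\infty)$, which contradicts \eqref{eq:below}.
\end{proof}

\subsection{Comparison with the threshold $b$}

\begin{proposition}\label{prop:upper}
Almost surely, $Y_t\le b(Z_t)$ for all $t\in[0,\tau)$.
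\end{proposition}

\begin{proof}
Let $M\in[0,2C_0]$ be the smallest constant such that $\phi_t\le q^*_t+M\psi_t$ a.s.\ on $\{\tau>t\}$, for all rational $t>0$. By continuity and \eqref{eq:attau}, $q_\tau=\phi_\tau\le q^*_\tau+M\psi_\tau$ on $\{0<\tau<\infty\}$. On $\{\tau>t\}$ set $d_t=1-\tE_t[D_{t,\tau}\psi_\tau]/\psi_t$. From $U^*=\cS[q^*]$ and from Lemma \ref{lem:short} we obtain, respectively,
\begin{equation}\label{eq:two}
J_t\le U^*(Z_t,Y_t)+M(1-d_t)\psi_t,\qquad J_t\le\phi_t+C\sqrt{d_t}\,\psi_t .
\end{equation}

Suppose that $M>0$ and let $0<\delta<M/2$. By minimality of $M$, there is a rational $t>0$ such that, with positive probability, $n_t$ charges the set $\{y:\phi(Z_t,y)>q^*_t+(M-\delta)\psi_t\}$. For those paths of $B$ we have $b(Z_t)<\infty$ and, by \eqref{eq:below}, $\ell_t>q^*_t+(M-\delta)\psi_t$. By Lemma \ref{lem:support}, $n_t$ also charges the non-empty open interval
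\[
\{y:q^*_t<\phi(Z_t,y)<q^*_t+\delta\psi_t\}\subset(b(Z_t),\infty).
\]
When $\tau>t$ and $Y_t$ lies in this interval, $U^*(Z_t,Y_t)=q^*_t$ and $J_t\ge\ell_t$. Then \eqref{eq:two} gives, with positive probability,
\[
M-\delta\le M(1-d_t)\quad\text{and}\quad M-\delta\le\delta+C\sqrt{d_t}.
\]
Hence $M\le2\delta+C\sqrt{\delta/M}$, which is false for small $\delta$.

Thus $M=0$. Since $\phi(z,y)>q^*(z)$ for $y>b(z)$, the claim holds at rational times, and at all times by continuity.
\end{proof}

\begin{proposition}\label{prop:lower}
Almost surely, $\beta_t\ge b(Z_t)$ for all rational $t>0$.
\end{proposition}

\begin{proof}
Now let $M\in[0,2C_0]$ be the smallest constant such that $\ell_t\ge q^*_t-M\psi_t$ a.s., for all rational $t>0$. By Proposition \ref{prop:flat},
\begin{equation}\label{eq:floor}
\cR_s(y)\ge q^*_s-M\psi_s\qquad\text{for all $y\in\R$ and all rational }s>0 .
\end{equation}
Suppose that $M>0$ and let $0<\delta<M$. There is a rational $t>0$ for which $A\coloneqq\{\ell_t<q^*_t-(M-\delta)\psi_t\}$ has positive probability. On $A$ we have $\beta_t<b(Z_t)$, so $\beta_t$ is finite and $\cR_t(\beta_t)=\ell_t$.

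On $A$, restart $Y$ from $\beta_t$ at time $t$. Let $\gamma^*$ be its first entry time into $\{y\ge b(z)\}$ and set $d=1-\tE_t[D_{t,\gamma^*}\psi_{\gamma^*}]/\psi_t$. Approximate $\gamma^*$ from above by stopping times with dyadic values. The supermartingale inequality at these times, together with \eqref{eq:floor}, gives in the limit
\[
\ell_t\ge\tE_t\Big[\int_t^{\gamma^*}D_{t,s}g(Z_s,Y_s)\ud s+D_{t,\gamma^*}\big(q^*_{\gamma^*}-M\psi_{\gamma^*}\big)\Big]=U^*(Z_t,\beta_t)-M(1-d)\psi_t ,
\]
where the equality is \eqref{eq:rep}. On the other hand, \eqref{eq:rep}, \eqref{eq:fair} and Lemma \ref{lem:short} give $U^*(Z_t,\beta_t)\le\ell_t+C\sqrt d\,\psi_t$. Since $U^*(Z_t,\beta_t)\ge q^*_t>\ell_t+(M-\delta)\psi_t$ on $A$, we find
\[
M-\delta\le M(1-d)\quad\text{and}\quad M-\delta\le C\sqrt d .
\]
Hence $M\le\delta+C\sqrt{\delta/M}$, which is again false for small $\delta$.

So $M=0$ and $\phi(Z_t,\beta_t)\ge\phi(Z_t,b(Z_t))$. This proves the claim when $X_t>K$. When $X_t\le K$, both crossing points are infinite.
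\end{proof}

\subsection{Proof of Theorem \ref{thm:unique}}

\begin{proof}
The two displayed claims are void if $\tau=0$ a.s., so for these we may assume $\P(\tau>0)>0$. On $\{0<\tau<\infty\}$, \eqref{eq:attau} and Proposition \ref{prop:lower} give $Y_\tau\ge b(Z_\tau)$, and Proposition \ref{prop:upper} gives the reverse inequality. Therefore $c_\tau=f(\tau,Y_\tau)=c^*(Z_\tau)$.

Let $\tau^+=\inf\{t>0:Y_t\ge b(Z_t)\}$. We have shown that $\tau^+\le\tau$ on $\{\tau>0\}$. If $\tau^+<\tau$, Proposition \ref{prop:upper} provides rationals $0<r<r'$ such that
\begin{equation}\label{eq:touch}
\max_{s\in[r,r']}\big(Y_s-b(Z_s)\big)=0 .
\end{equation}
Under a measure equivalent to $\P$ on $\cF_{r'}$, the process $(Y-Y_0)/\eps$ is a Brownian motion independent of $(Y_0,B)$. Conditionally on $B$ and on the increments of $Y$ after $r$, the maximum in \eqref{eq:touch} is $Y_r$ plus a constant in $[-\infty,\infty)$, and $Y_r$ has a density. So \eqref{eq:touch} has probability zero, and $\tau=\tau^+$ a.s.\ on $\{\tau>0\}$. Each exceptional event above is a countable union of events with finite horizon, so the conclusions hold under $\P$ as well as under $\Q$.

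Finally, let $Y_0=y_0<b(0,x_0)$. Then $\tau^+=\tau^*$, and $R_0=\cR_0(y_0)$ is deterministic. If $\P(\tau>0)>0$, the above and \eqref{eq:rep} give $R_0=U^*(0,x_0,y_0)>\phi(0,x_0,y_0)$. If $\P(\tau=0)>0$, then (E2) gives $c_0=f(0,y_0)$, so that $R_0=\phi(0,x_0,y_0)$. These two cases exclude each other. Since $R_0\ge U^0(0,x_0,y_0)$, the last claim follows too.
\end{proof}

\section{Equilibrium with Time-Homogeneous Health Dynamics}\label{sec:hom}

\begin{proof}[Proof of Theorem \ref{thm:explicit}]
We work under $\P$. Since $\kappa/p>0$, we have $\E[u(\alpha X_s)|X_0=x]=\e^{\kappa s}u(\alpha x)>u(\alpha x)$. Assumption \ref{ass:sc}(i) then holds by Remark \ref{rem:ass}. For bounded continuous $F$ set
\[
\mathsf GF(y)\coloneqq\E_y\Big[\int_0^\infty\e^{-(\rho-\kappa)s-\Lambda_s}F(Y_s)\ud s\Big],\qquad A\coloneqq\mathsf G1 .
\]
Then $U^0=u(\alpha x)A/a$. As $y\to-\infty$ or $y\to+\infty$, with $l=\rho+\mu_m$ or $l=\rho+\mu_M$ respectively,
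\[
x^{-p}(U^0-\phi)\longrightarrow\frac1p\Big(\frac{\alpha^pl}{l-\kappa}-l^p\Big)=\frac{l^p}{l-\kappa}\Big(\frac\kappa p-H(l)\Big).
\]
The limit is positive at $-\infty$, which proves Assumption \ref{ass:sc}(ii), and it is negative at $+\infty$.

(1) By induction, each $U^n$ is $x^p$ times a function of $y$. The same holds for $U^*$ and $\phi$, so $b$ and $c^*$ are constant. If $b=\infty$, then \eqref{eq:regions} and \eqref{eq:rep} give $U^0=U^*>\phi$ everywhere, contrary to the limit at $+\infty$. So $b$ is finite.

Start from $y<b$ and buy at rate $c^*$ when $Y$ first hits a level $r>y$. By independence of $X$ and $Y$ and the strong Markov property, the payoff \eqref{eq:payoff} is
\[
\frac{x^p}p\Big(\alpha^pA(y)+\Phi(y)\,\frac{(c^*)^pa(r)-\alpha^pA(r)}{\Phi(r)}\Big).
\]
By \eqref{eq:rep} it is maximal at $r=b$, so its derivative in $r$ vanishes there. The Green function representation of $\mathsf G$ \cite[Ch.~II.1]{BS} gives
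\[
\Big(\frac{\mathsf GF}\Phi\Big)'(r)=-\frac2{\eps^2\Phi(r)w(r)}\int_{-\infty}^rF(y')w(y')\ud y' .
\]
Moreover $a=\mathsf G(1-\kappa a)$ by \eqref{eq:pde}. The first-order condition is therefore
\[
\int_{-\infty}^b\big((c^*)^p(1-\kappa a)-\alpha^p\big)w\ud y'=0 ,
\]
which is \eqref{eq:b} because $c^*=1/a(b)$. After division by $p$, the left-hand side of \eqref{eq:b} is strictly increasing in $b$ and the right-hand side is strictly decreasing. So the solution is unique. The equation can also be written as
\begin{equation}\label{eq:Hc}
H(c^*)=\frac\kappa p\,\frac{\bar a(b)}{a(b)} .
\end{equation}
Since $\bar a>a$, we obtain $c^*>c_\circ$.

(2) When $m\equiv1$, the function $a$ is Lipschitz uniformly in $\eps$, and $\sup|a-a_\circ|=O(\eps)$. As $\Phi$ is increasing, $w'/w\ge2/\eps^2$. Under the normalised weight $w$ on $(-\infty,b)$, the distance from $b$ is thus stochastically dominated by an exponential variable with mean $\eps^2/2$. Hence $\bar a(b)-a(b)=O(\eps^2)$. Now \eqref{eq:Hc} and $H'\ge1$ give $c^*=c_\circ+O(\eps^2)$. It follows that $a_\circ(b)\to1/c_\circ$. Since $a_\circ$ is continuous and strictly decreasing, $b\to y_1$.

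(3) Since $\mu$ is strictly increasing, $\theta=1/a_\circ(y_1)>\rho+\mu(y_1)$. Hence $y_1<y_2$. For linear utility, a fair annuity bought at time $\gamma$ is worth $X_\gamma$. By It\^o's formula the total payoff of such a purchase is
\begin{equation}\label{eq:lagr}
x_0+\E\Big[\int_0^\gamma\e^{-\rho s-\Lambda_s}X_s\big(\theta-\rho-\mu(Y_s)\big)\ud s\Big].
\end{equation}
The integrand is positive while $Y<y_2$. So $\tau^{\rm s}$ is at least the hitting time $\gamma_2$ of $y_2$. As $\eps\downarrow0$, $Y_s\to y_0+s$ locally uniformly, so $\tau^*\to y_1-y_0$ and $\gamma_2\to y_2-y_0$ a.s. The equilibrium payoff is \eqref{eq:lagr} with $\gamma=\tau^*$. The symmetric-information value is at least \eqref{eq:lagr} with $\gamma=\gamma_2$. Dominated convergence gives \eqref{eq:loss}.
\end{proof}

We close with an example in which the same rule appears without Brownian health shocks.

\begin{remark}\label{rem:pdmp}
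Consider the model of \cite{BDS} with deterministic mortality levels $\bar\mu_0<\dots<\bar\mu_N$ and positive jump intensities, starting from state $0$. Let $u$ be linear, $K=\nu=0$, $\hat\rho=\rho$ and $0<\kappa<\rho+\bar\mu_0$. The annuity factors $a_n$ decrease in $n$. Suppose that $1/a_{j-1}<\theta\le1/a_j$ for some $j\ge1$, and take the constant rate
\[
c=\min\Big\{\frac1{a_j},\frac\alpha{1-\kappa a_{j-1}}\Big\}\in\Big[\theta,\frac1{a_j}\Big].
\]
By Dynkin's formula, the running gain from waiting in state $n$ is $(\alpha-c(1-\kappa a_n))X_t$. It is non-negative for $n<j$ and non-positive for $n\ge j$, so it is optimal to buy on entering state $j$. If $c=1/a_j$, insurers break even. Otherwise individuals in state $j-1$ are indifferent. Letting them also buy at intensity $\iota(1-ca_j)/(ca_{j-1}-1)$, where $\iota$ is the intensity of the jump to state $j$, gives zero profit at every date. Condition (E3) holds because every waiting individual has a fair rate below $c$. So there is an equilibrium in which purchases take place in the two states whose fair rates bracket $\theta$. We make no claim of uniqueness in this model.
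\end{remark}

\appendix
\section{The change of measure}\label{app}

Solutions of the equation for $Y$ that start from different points and use the same noise remain strictly ordered. Hence $a(t,\cdot)$ is strictly decreasing. Since $m$ is bounded, dominated convergence gives $a(t,-\infty)=1/(\rho+\mu_m)$ and $a(t,+\infty)=1/(\rho+\mu_M)$. These limits are locally uniform in $t$ by Dini's theorem. The function $a$ is a bounded classical solution of
\begin{equation}\label{eq:pde}
a_t+ma_y+\tfrac12\eps^2a_{yy}-(\rho+\mu)a+1=0 .
\end{equation}
The coefficients are bounded and Lipschitz. Interior Schauder estimates \cite[Ch.~8]{Kry} on the cylinders $[t,t+1]\times[y-1,y+1]$ show that $a_t$, $a_y$ and $a_{yy}$ are bounded. By interpolation, $a_y$ is uniformly $\frac12$-H\"older in $t$. The same statements hold for $\hat a$, with $\hat\rho$ in place of $\rho$. Both functions are bounded away from zero, so $\lambda$, $f$ and $\tilde m$ have the properties stated in Section \ref{sec:form}.

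\begin{proof}[Proof of Proposition \ref{prop:Q}]
Define
\[
\mathcal E_t\coloneqq\frac{a(t,Y_t)}{a(0,Y_0)}\exp\Big(\int_0^t\lambda(s,Y_s)\ud s-\rho t-\Lambda_t\Big).
\]
By \eqref{eq:pde} and It\^o's formula, $\mathrm d\mathcal E_t=\eps(a_y/a)(t,Y_t)\,\mathcal E_t\ud W_t$. Thus $\mathcal E$ is a positive martingale, bounded on finite horizons. By Girsanov's theorem it is the density process of $\Q$ with respect to $\P$. By construction,
\[
\e^{-\rho s-\Lambda_s}a(s,Y_s)=a(0,Y_0)\mathcal E_sD_{0,s},\qquad\e^{-\rho s-\Lambda_s}=a(0,Y_0)\mathcal E_sD_{0,s}\lambda(s,Y_s).
\]
Insert the first identity in the terminal term of \eqref{eq:payoff} and change measure on $\{\tau<\infty\}$. Insert the second in the running term, use Fubini's theorem and change measure on $\{\tau>s\}$ for each $s$. This gives the formula for the payoff. The same computation, conditionally on $\cF_t$, gives \eqref{eq:R}.
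\end{proof}

\end{document}
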